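\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Spectral Bottleneck: Forecasting Unknown Trends\\ Takes Both Gates and Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a neural network is the set of growth rates and frequencies of the unbounded trends that it forecasts with bounded error. An activation bottleneck makes the spectrum empty. We show that the usual remedies leave it finite, whatever the size and weights of the network. This holds for recurrent networks with ReLU activations and skip-connections, for Transformers with pre-normalization, and for gated networks that read a finite window. In contrast, a single LSTM or GRU layer with linear activations that carries its state forward can have any prescribed bounded set of modes in its spectrum. One such network forecasts every autoregressive sequence of a given order with unknown coefficients in a given ball, including unit-root and explosive ones. At every time, its error is bounded by an almost linear function of the recent noise, independently of the size of the sequence.
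\end{abstract}

\section{Introduction}

Neural networks (NNs) have long been observed to forecast trends poorly \citep{zhang}. \citet{toller} traced this to the \emph{activation bottleneck}: a hidden layer with bounded image bounds the forecast, so that even LSTMs \citep{lstm} and GRUs \citep{gru} with default activations lose track of a straight line. As remedies they recommend skip-connections and ReLU or linear activations, and they show experimentally that linear activations suffice for one straight line. In applications, however, the growth rate or period of a sequence is never known exactly when the weights are fixed. Which architectures keep the error bounded when the trend is \emph{unknown}? And can recurrence achieve anything here that feedforward networks cannot, a question raised in the same paper?

We answer both questions. The recommended remedies only replace the activation bottleneck by a \emph{spectral bottleneck}: the network can follow finitely many growth rates and frequencies, which are fixed by its weights. For every other one, its error is of the order of the trend itself. Recurrence alone does not remove this limitation, and neither do gates alone. Together they do, in the strong sense that one fixed LSTM forecasts all ARIMA and explosive autoregressive processes of bounded order and coefficient size.

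The closest negative results concern feedforward networks, which extrapolate affinely along rays \citep{ziyin,xu} and whose uniform closure on $\R^n$ is known for sigmoidal activations \citep{nuland}. \citet{jayakumar} showed that multiplicative units enlarge the class of exactly representable functions. These results do not settle the recurrent case, since a fixed recurrent ReLU network can approximate a continuous function ever more accurately as it runs \citep{abadie}. Our lower bound is a nonlinear relative of the internal model principle \citep{francis}, recently also studied for reservoirs \citep{saqib}. On the positive side, the idea that fixed weights can implement a learning rule goes back to \citet{cotter}; see \citet{zucchet} for gated networks. The time-uniform approximation theorem of \citet{bishop} concerns a given system with contraction properties. \citet{cole} predict unknown stable linear systems with Transformers whose depth grows with the horizon. Online algorithms not tied to a network architecture handle marginally stable systems \citep{ghai} and unstable systems with bounded outputs \citep{ranmilo}. We use one finite network for all times, and assume neither stability nor bounded outputs.

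We contribute: 1) The notion of the spectrum of a forecaster. 2) A proof that ungated networks and windowed networks have finite spectrum, and that an ungated network forecasts no more regular trends than one linear autoregression. 3) An LSTM and a GRU with an error bound that holds for every input sequence. 4) An exact description of the sets of modes that each of these architectures can cover.

\section{Theory}

We first define the architectures and their spectra, and then state our results. The proofs are in Appendix~\ref{app}.

\subsection{Definitions}

Sequences $x=(x_t)_{t\ge1}$ are real, with $x_t=0$ for $t\le0$, and $S$ is the shift, $(Sx)_t=x_{t+1}$. A forecaster $g$ computes $\hat x_t$ from $x_1,\dots,x_{t-1}$ and makes the error $e_t=x_t-\hat x_t$. Following \citet{toller}, we say that $g$ \emph{forecasts} $x$ if the maximum error $\varepsilon^\star_{x,g}=\sup_t|e_t|$ is finite. All computations are in exact real arithmetic.

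An \emph{activation} is a Lipschitz function $\R\to\R$ that approaches an affine function exponentially fast at $+\infty$, and a possibly different one at $-\infty$. Examples are the logistic function $\sigma$, $\tanh$, ReLU, leaky ReLU, ELU, GELU, SiLU and softplus. Units may be wired along any finite acyclic graph, so all skip-connections are allowed.

\begin{definition}[Architectures]\leavevmode
\begin{itemize}
\item An \emph{ungated network} has a state $z_t=h(z_{t-1},x_t)\in\R^n$ and forecasts $\hat x_{t+1}=\omega(z_t)$ with $\omega$ affine. The map $h$ is built from affine maps, activations and \emph{bounded units}. A bounded unit may output any function of $t,x_1,\dots,x_t$ with values in a fixed bounded interval.
\item A \emph{windowed network} forecasts $\hat x_{t+N}=F(x_t,\dots,x_{t+N-1})$, where $F$ is built from affine maps, activations, products and softmax.
\item A \emph{linear LSTM} is a single LSTM layer with $\tanh$ replaced by the identity:
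\[
\bm c_t=\bm f_t\odot\bm c_{t-1}+\bm i_t\odot A(\bm h_{t-1},x_t),\qquad \bm h_t=\bm o_t\odot\bm c_t .
\]
A \emph{linear GRU} is given by $\bm h_t=(1-\bm u_t)\odot\bm h_{t-1}+\bm u_t\odot A(\bm r_t\odot\bm h_{t-1},x_t)$. In both, $A$ is affine, each gate is $\sigma$ applied to an affine function of $(\bm h_{t-1},x_t)$, the initial state is zero, and $\hat x_{t+1}$ is affine in $\bm h_t$.
\end{itemize}
\end{definition}

Bounded units make the first class large. The outputs of a default LSTM or GRU layer are bounded units. So are the outputs of an attention or feedforward branch that acts on layer-normalized tokens. Hence pre-normalized Transformers with bounded positional encodings are ungated networks, even with unlimited context.

A \emph{mode} is a number $\lambda\in\C$ with $|\lambda|\ge1$. Let $Q_\lambda(z)=z-\lambda$ for real $\lambda$, and $Q_\lambda(z)=(z-\lambda)(z-\bar\lambda)$ otherwise. Let $\cT_\lambda$ be the set of sequences for which $Q_\lambda(S)x$ is bounded. Thus $\cT_1$ contains straight lines and random walks with bounded steps, $\cT_\lambda$ with $\lambda>1$ contains compound growth $\lambda^t$, and $\cT_{e^{i\tau}}$ contains the growing seasonality $t\cos\tau t$.

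\begin{definition}[Spectral Bottleneck]
The \emph{spectrum} of $g$ is the set of modes $\lambda$ such that $g$ forecasts every sequence in $\cT_\lambda$. We say that $g$ has a \emph{spectral bottleneck} if its spectrum is finite.
\end{definition}

\subsection{Results}

An ungated network can only be accurate while the data obey one of finitely many linear recurrences.

\begin{lemma}\label{lem:switch}
For every ungated network with state dimension $n$ there are a constant $C$ and a finite set $\cP$ of real monic polynomials of degree at most $n$ such that, for every sequence $x$ and every $t\ge1$,
\[
\min_{P\in\cP}|(P(S)x)_t|\le C\Big(1+\max_{t\le s\le t+n}|e_s|\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:finite}
Every ungated network and every windowed network has a spectral bottleneck. More precisely, for every mode $\lambda$ outside a finite set there is $x\in\cT_\lambda$ with
\[
\limsup_{t\to\infty}\frac{|e_t|}{|\lambda|^t}>0\quad\text{if }|\lambda|>1,\qquad\qquad
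\limsup_{t\to\infty}\frac{|e_t|}{t}>0\quad\text{if }|\lambda|=1 .
\]
If such a $\lambda$ is real and $|\lambda|>1$, every sequence $x_t=\kappa\lambda^t$ with $\kappa\ne0$ has this property.
\end{theorem}

For ungated networks the limitation extends far beyond single modes. We call $x$ a \emph{regular trend} if it differs by a bounded sequence from either
\begin{itemize}
\item[(i)] a real function built from $t$ and constants by arithmetic operations, $\exp$ and $\log$, or
\item[(ii)] a finite sum $\sum_ip_i(t)\lambda_i^t$ with polynomials $p_i$ and nonzero $\lambda_i\in\C$, where no quotient $\lambda_i/\lambda_j$ with $i\ne j$ is a root of unity.
\end{itemize}

\begin{theorem}\label{thm:collapse}
For every ungated network $g$ there is one linear autoregression that forecasts every regular trend that $g$ forecasts.
\end{theorem}

Our central result is that gates and recurrence together remove the bottleneck.

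\begin{theorem}\label{thm:lstm}
Let $d\ge1$, $R\ge1$ and $\alpha>0$. There are a linear LSTM, a linear GRU and a constant $C$ such that both networks satisfy
\begin{equation}\label{eq:main}
|e_t|\le C\Big(1+\max_{1\le s\le t}2^{s-t}|w_s|\Big)^{1+\alpha},\qquad w_s=x_s-\sum_{i=1}^da_ix_{s-i},
\end{equation}
for every sequence $x$, every $a\in\R^d$ with $\|a\|_1\le R$, and every $t\ge1$.
\end{theorem}

Here $w_t$ is the error of an autoregression that knows the coefficients $a$. The network knows neither $a$, nor the noise level, nor the size of the initial values. The exponent cannot be smaller than $1$, because $w_t$ is arbitrary when $\hat x_t$ is issued. If a bound $|w_s|\le W$ is known, rescaling input and output by $W$ gives $\varepsilon^\star_{x,g}\le2^{1+\alpha}CW$, and no forecaster can guarantee less than $W$.

Together, these results determine what each architecture can cover.

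\begin{theorem}\label{thm:class}
Let $\Lambda$ be a set of modes. Then $\Lambda$ is contained in the spectrum of
\begin{enumerate}
\item some network with an activation bottleneck followed by Lipschitz layers if and only if $\Lambda$ is empty;
\item some ungated network if and only if $\Lambda$ is finite;
\item some windowed network if and only if $\Lambda$ is finite;
\item some linear LSTM if and only if $\Lambda$ is bounded, and likewise for linear GRUs.
\end{enumerate}
\end{theorem}

Finally, consider the common practice of standardizing each window and undoing the standardization at the output \citep{revin}. For a window $X\in\R^N$, $N\ge2$, with mean $m(X)$ and standard deviation $s(X)>0$, the forecast is
\begin{equation}\label{eq:revin}
F(X)=m(X)+s(X)\,F_0\big((X-m(X)\bm1)/s(X)\big).
\end{equation}

\begin{proposition}\label{prop:revin}
Suppose that $F_0$ agrees at every point with one of finitely many real-analytic functions on $\R^N$. Then \eqref{eq:revin} forecasts $x_t=\lambda^t$ for only finitely many $\lambda>1$.
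\end{proposition}

The hypothesis holds for every $F_0$ built from affine maps, the activations listed above, products, softmax, and layer normalization with a positive stabilizing constant.

\section{Examples}

Our statements concern infinite horizons, so we illustrate them analytically and report no experiments.

\begin{itemize}
\item \emph{The models of \citet{toller}.} Their three models with an activation bottleneck have empty spectrum. Their three repaired models have finite spectrum: the linear MLP is windowed, and so are the LSTM and the GRU, which read the last ten values. If the growth rate $\lambda>1$ of a test sequence $\lambda^t$ is drawn from a density after training, all six have infinite maximum error with probability one. The repaired cell types, made wide enough and run without resetting their state, can forecast $\lambda^t$ for all $\lambda\in[1,2]$ at once.
\item \emph{Stochastic trends.} Let $x$ be an ARIMA process, possibly seasonal or explosive, whose full autoregressive part has order $d$ and $\|a\|_1\le R$. Suppose that its innovations and initial values have uniformly bounded third absolute moments. Then so do the $w_s$, and \eqref{eq:main} with $\alpha=1/2$ gives $\mathbb E e_t^2\le4C^2(1+\sum_{s\le t}8^{s-t}\mathbb E|w_s|^3)$. The mean squared error is therefore bounded for all time.
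\item \emph{A trend that no ungated network forecasts.} Let $x_t=e^{\sqrt t}$. If $P(z)=(z-1)^jP_1(z)$ with $P_1(1)\ne0$, then $(P(S)x)_t\sim P_1(1)(2\sqrt t)^{-j}e^{\sqrt t}$, which is unbounded. So no linear autoregression forecasts $x$, and by Theorem~\ref{thm:collapse} no ungated network does.
\end{itemize}

\section{Discussion}

\paragraph{Why both ingredients are needed.}
To forecast $\lambda^t$ with bounded error, a network must in effect apply the factor $\lambda$ with accuracy $\lambda^{-t}$. An ungated network can only multiply a large signal by one of finitely many factors per step. A gate can apply a continuum of factors, but a gate computed from a window of large values generically saturates or is constant. Recurrence lets the network store the factor and keep correcting it.

\paragraph{How to fix spectral bottlenecks.}
Our network follows a ridge regression with forgetting, in the tradition of recursive least squares \citep{goodwin}. The difficulty is that the regression can be exponentially ill-conditioned, while the network has no division and performs a fixed number of operations per step. It therefore only tracks the reciprocal of one determinant up to a constant factor. Its estimate is then a convex combination of past ridge solutions, and we show that the weights decay faster than old solutions lose their accuracy.

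\paragraph{Practical advice and limits.}
Skip-connections suffice when the modes are known exactly, as for a straight line or a fixed calendar period. For the same reason, success on a straight line says little about other trends, and benchmarks should draw the growth rate at random. Theorem~\ref{thm:lstm} is a statement about expressive power. We do not show that gradient descent finds the network, its width and the constant $C$ are large, and it uses exponentially growing and decaying internal signals, so its precision must grow with time. We leave open whether $\alpha=0$ is possible. The third remedy mentioned by \citet{toller}, a non-Lipschitz inverse sigmoid, lies outside our classes.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:switch}}

\begin{proof}
All $O$-constants depend only on the network. Every activation has the form $u\mapsto\beta_\pm u+O(1)$, where the slope $\beta_\pm$ depends only on whether $u\ge0$. Let $\pi_t$ record these signs for all activations at time $t$; it takes finitely many values. By induction along the graph, every unit equals a linear function of $(z_{t-1},x_t)$ determined by $\pi_t$, plus $O(1)$.

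Let $\ell$ be the linear part of $\omega$, written as a row vector. Substituting $x_t=\ell z_{t-1}+O(1+|e_t|)$ gives
\[
z_t=A_{\pi_t}z_{t-1}+O(1+|e_t|)
\]
for finitely many matrices $A_\pi$. Hence, for $0\le i\le n$,
\[
x_{t+i}=\ell A_{\pi_{t+i-1}}\cdots A_{\pi_t}z_{t-1}+O\Big(1+\max_{t\le s\le t+n}|e_s|\Big).
\]
The $n+1$ row vectors multiplying $z_{t-1}$ lie in $\R^n$, so they are linearly dependent. For each of the finitely many words $(\pi_t,\dots,\pi_{t+n-1})$, fix a dependence $(p_0,\dots,p_n)$ whose last nonzero entry is $1$, and put $P(z)=\sum_ip_iz^i$ into $\cP$. The state $z_{t-1}$ cancels in $\sum_ip_ix_{t+i}=(P(S)x)_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We first show that a windowed network is asymptotically one of finitely many polynomials.

\begin{lemma}\label{lem:poly}
For every windowed network $F$ there is a finite set $\cQ$ of polynomials on $\R^N$ with the following property. Let $E\subseteq\R^N$ be a subspace. Call $v\in E$ \emph{generic} if each homogeneous component of each member of $\cQ$ either vanishes on all of $E$ or is nonzero at $v$. If $X_j\in E$, $A_j\to\infty$ and $X_j/A_j$ tends to a generic $v$, then $F(X_j)=q(X_j)+o(1)$ for some $q\in\cQ$.
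\end{lemma}

\begin{proof}
We attach a finite set of candidate polynomials to every unit. An input has its coordinate function. For an affine or product unit, apply its operation to all choices of candidates of its arguments. For an activation $\varphi$ with asymptotes $L_\pm$, take $L_+\circ q$, $L_-\circ q$ and the constant $\varphi(q(0))$, for each candidate $q$ of its argument. For a softmax output, take the constant $0$ and all entries of $\operatorname{softmax}((q_i(0))_{i\in I})$, for all nonempty index sets $I$ and all candidates $q_i$ of the arguments. Let $\cQ$ consist of all candidates and their pairwise differences.

Each $q\in\cQ$ either equals $q(0)$ on $E$, or $q(X_j)$ tends to $+\infty$ or to $-\infty$ at least linearly in $A_j$. This follows by considering its highest homogeneous component that does not vanish on $E$.

We show by induction that the value of each unit at $X_j$ is $q(X_j)+O(e^{-\delta A_j})$ for one of its candidates $q$ and some $\delta>0$. Affine and product units preserve this, since candidates grow only polynomially in $A_j$. For an activation, use the Lipschitz property if the candidate of its argument is constant on $E$, and an asymptote otherwise. For a softmax whose arguments have candidates $q_i$, let $I$ be the set of those $i$ for which no $(q_l-q_i)(X_j)$ tends to $+\infty$. Then $I$ is nonempty and differences within $I$ are constant on $E$. Every other argument falls behind some member of $I$ at least linearly in $A_j$. So the output is exponentially close to $\operatorname{softmax}((q_i(0))_{i\in I})$, padded with zeros.
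\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For an ungated network, let $N=n$ and take $\cP$ from Lemma~\ref{lem:switch}. For a windowed network, let $\cP$ consist of the polynomials $P_q(z)=z^N-\sum_{i<N}l_iz^i$, where $q\in\cQ$ has linear part $\sum_{i=0}^{N-1}l_iX^{(i)}$ in the coordinates $X^{(0)},\dots,X^{(N-1)}$. The members of $\cP$ have finitely many roots in total. Let $\lambda$ be any other mode.

Let $\kappa$ range over $\R$ if $\lambda$ is real, and over $\C$ otherwise. The vectors $v(\kappa)=(\Re(\kappa\lambda^i))_{0\le i<N}$ form a subspace $E$. Choose $\kappa$ such that $\Re(\kappa P(\lambda))\ne0$ for all $P\in\cP$ and, in the windowed case, such that $v(\kappa)$ is generic. This excludes at most $\kappa=0$ in the real case, and finitely many lines in $\C$ otherwise. Put
\[
x_t=m_t\Re(\kappa\lambda^t),\qquad m_t=\begin{cases}1&\text{if }|\lambda|>1,\\ \lfloor t/(N+1)\rfloor&\text{if }|\lambda|=1.\end{cases}
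\]
Then $x\in\cT_\lambda$, because $(S-\lambda)(m_t\lambda^t)=(m_{t+1}-m_t)\lambda^{t+1}$ is bounded.

Choose multiples $t_j\to\infty$ of $N+1$ with $(\lambda/|\lambda|)^{t_j}\to1$, and let $A_j=m_{t_j}|\lambda|^{t_j}$. Then
\[
x_{t_j+i}/A_j\to\Re(\kappa\lambda^i)\qquad(0\le i\le N).
\]
It suffices to show that $\max_{0\le i\le N}|e_{t_j+i}|/A_j$ is bounded away from zero for large $j$.

In the ungated case this follows from Lemma~\ref{lem:switch}, since $(P(S)x)_{t_j}/A_j\to\Re(\kappa P(\lambda))\ne0$ for every $P\in\cP$.

In the windowed case, the windows $X_j=(x_{t_j},\dots,x_{t_j+N-1})$ lie in $E$, because $m_t$ is constant on them. By Lemma~\ref{lem:poly}, $e_{t_j+N}=x_{t_j+N}-q(X_j)+o(1)$ for some $q\in\cQ$. If a component of $q$ of degree at least two does not vanish on $E$, this grows at least like $A_j^2$. Otherwise $e_{t_j+N}/A_j\to\Re(\kappa P_q(\lambda))\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

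We use two classical facts. First, every function of type (i) is eventually monotone \citep{hardy}. Second, a nonempty sum $\sum_i\kappa_i\zeta_i^t$ with nonzero $\kappa_i,\zeta_i$, in which no quotient $\zeta_i/\zeta_j$ with $i\ne j$ is a root of unity, vanishes for only finitely many integers $t\ge0$. This is the non-degenerate case of the Skolem--Mahler--Lech theorem \citep[Chapter~2]{everest}.

\begin{proof}
Take $\cP$ from Lemma~\ref{lem:switch}, and let $x$ be a regular trend that $g$ forecasts. Then $\min_{P\in\cP}|(P(S)x)_t|$ is bounded in $t$. We claim that $P(S)x$ is bounded for some $P\in\cP$. Suppose not.

In case (i), each $P(S)x$ is again of type (i) up to a bounded sequence. Being unbounded, it tends to $\pm\infty$. So the minimum tends to infinity, a contradiction.

In case (ii), each $P(S)x$ is, up to a bounded sequence, an exponential polynomial with the same $\lambda_i$. Collecting its dominant terms gives
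\[
(P(S)x)_t=B_P(t)\big(f_P(t)+o(1)\big),\qquad B_P(t)\to\infty,
\]
where $f_P$ is a sum as in the second fact, with all $|\zeta_i|=1$. Pick $t^*$ such that $f_P(t^*)\ne0$ for all $P\in\cP$. By compactness of the torus, there are $t_j\to\infty$ with $\zeta^{t_j}\to1$ for all the finitely many $\zeta$ that occur. Along $t^*+t_j$ the minimum tends to infinity, again a contradiction.

Now let $P^*=\prod_{P\in\cP}P$ and $N=\deg P^*$. Then $P^*(S)x$ is bounded, and $P^*$ does not depend on $x$. Since $P^*$ is monic,
\begin{equation}\label{eq:ar}
\hat x_{t+N}=x_{t+N}-(P^*(S)x)_t
\end{equation}
is a linear autoregression, and it forecasts $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lstm}}

It suffices to prove \eqref{eq:main} with exponent $(1+\alpha)^2$ for each $\alpha\in(0,1]$. Steps~1--3 construct the network, and Steps~4--7 bound its error.

The parameters are chosen in the following order. An integer $D\ge d$, depending only on $d$, is fixed in Step~3. A threshold $c_0$, depending only on $d,R,\alpha$, is fixed in Step~5. Then $K\ge2$ is taken sufficiently large, and finally $M$. The letter $c$ denotes constants $\ge1$ that may change from line to line and depend only on $d,R,\alpha$. In particular, \emph{$c$ does not depend on $K$ or $M$}. We write $|v|$ for the Euclidean norm, $\|v\|_G^2=v^\top Gv$, and $[u]=\min(1,\max(0,u))$.

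\paragraph{Step 1: An update rule without division.}
Put $\gamma=16^{-D}/2$, $\Gamma=2(2R)^{1+1/\alpha}$ and $\eta=K^{-\alpha/(2d+2)}$. Choose continuous piecewise linear functions $\psi,\chi$ with finitely many pieces such that
\begin{gather*}
\frac1u\le\psi(u)\le\frac1u+\frac1{2K}\quad(u\ge\gamma^d/2),\\
0\le u\chi(u)\le1\quad(u\ge1),\qquad u\chi(u)\ge1-\eta\quad(1\le u\le2).
\end{gather*}
For $\psi$, interpolate $1/u$ on a long interval and continue by a constant. For $\chi$, interpolate $(1-\eta/2)/u$ on $[1,2]$, descend linearly to $0$ on $[2,3]$, and stay at $0$.

Define the clipped input and the regressors
\[
y_s=\big(\sigma(x_s+\Gamma^s)-\sigma(x_s-\Gamma^s)\big)x_s,\qquad Y_s=(y_{s-D},\dots,y_{s-D-d+1})^\top .
\]
The factor in front of $x_s$ lies in $(0,1)$, is at most $e^{\Gamma^s-|x_s|}$, and is at least $1-2e^{|x_s|-\Gamma^s}$. Hence $y_s=0$ for $s\le0$, and for $s\ge1$,
\begin{equation}\label{eq:clip}
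|y_s|\le\Gamma^s,\qquad|x_s-y_s|\le|x_s|,\qquad|x_s-y_s|\le1\ \text{ if }|x_s|\le\Gamma^s/2 .
\end{equation}

The state is $(H,b,\rho,r,\theta)$, where $H$ is a symmetric $d\times d$ matrix stored by its upper triangle, $b,\theta\in\R^d$, and $\rho,r\in\R$. The update at time $t\ge1$ reads the state $(H',b',\rho',r',\theta')$ produced at time $t-D$, or $(0,0,2,1,0)$ if $t\le D$. It computes
\begin{equation}\label{eq:update}
\begin{aligned}
H&=\gamma H'+\sum_{t-D<s\le t}Y_sY_s^\top,& b&=\gamma b'+\sum_{t-D<s\le t}y_sY_s,\\
G&=H+\rho'I,\quad\Delta=\det G,& r&=r'\psi(r'\Delta),\\
\mu&=r\Delta\,\chi(r\Delta),&\vartheta&=r\chi(r\Delta)\operatorname{adj}(G)\,b,\\
\rho&=3+\gamma\rho'+K\rho'\big[|\vartheta|^2-c_0\big],\quad&\theta&=\theta'+\big[c_0+2-|\vartheta|^2\big](\vartheta-\mu\theta'),
\end{aligned}
\end{equation}
and the forecast $\hat x_{t+D}=\theta\cdot Y_{t+D}$, which uses only $x_s$ with $s\le t$.

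With the ridge solution $\theta^*=G^{-1}b$ and $\nu=[c_0+2-|\vartheta|^2]\,\mu$, we have
\begin{equation}\label{eq:convex}
\vartheta=\mu\theta^*,\qquad\theta=(1-\nu)\theta'+\nu\theta^*,\qquad|\nu\theta^*|\le\sqrt{c_0+2}.
\end{equation}
So $r$ tracks $1/\Delta$, the estimate moves towards the ridge solution, and the ridge parameter $\rho$ rises when that solution is large.

\paragraph{Step 2: Perturbed runs.}
In a \emph{perturbed run}, each coordinate of the state and the forecast produced at time $t$ may be changed by at most $M^{-t}$ afterwards. Let $\bar H$ be the value of $H$ in the run without any perturbations. Let $G^-,\Delta^-,r^-$ be the values computed at time $t-D$, before they are perturbed, with $(G^-,\Delta^-,r^-)=(I,1,1)$ if $t\le D$. We claim that for large $M$, on every input, every perturbed run satisfies
\begin{equation}\label{eq:inv}
\rho'\ge2,\qquad G\succeq\bar H+\frac{\rho'}2I\succeq I,\qquad G\succeq\gamma G^-,\qquad\frac1\Delta\le r\le\frac1\Delta+\frac{r^-}K,
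\end{equation}
and all numbers read by the update at time $t$ are at most $M^t$ in absolute value.

Take $M\ge\max(d,\Gamma)$. Each perturbation of $H$ then has operator norm at most $1$, so $\|H-\bar H\|\le\gamma+\gamma^2+\dots\le1$. The perturbed value of $\rho$ is at least $2+\gamma\rho'$. These two facts give the first two claims. For $t>D$, the matrix $G-\gamma G^-$ is the sum of a positive semidefinite matrix, a matrix of norm at most $\gamma$, and at least $2I$. This gives the third claim, which is trivial for $t\le D$.

By \eqref{eq:clip}, the entries of $H,b,\rho$ and hence $\Delta$ are at most $M_0^t$ in absolute value, for some $M_0$ independent of $x$ and $M$. For $M\ge2M_0$, the perturbation of $r$ is at most $1/(2\Delta)$. By induction $r^-\ge1/\Delta^-$, so $r^-/2\le r'\le2r^-$ and $r'\Delta\ge\Delta/(2\Delta^-)\ge\gamma^d/2$. The choice of $\psi$ now gives the last claim in \eqref{eq:inv}.

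Consequently $r\le2$ and $0\le\nu\le\mu\le1$, and \eqref{eq:convex} gives $|\theta|\le ct$. So the bound $M^t$ holds for large $M$. Note that the bounds at time $t$ involve only perturbations made at earlier times.

\paragraph{Step 3: A linear LSTM or GRU performs a perturbed run.}
Consider circuits whose units are ReLUs of affine functions, or products of two affine functions, of the previous layer. Sums cost no depth, and a piecewise linear function costs one layer, however many pieces it has. So \eqref{eq:update} and the forecast are affine outputs of such a circuit whose depth $L\ge d$ depends only on $d$, and not on $D$ or $K$. We fix $D=3L+1$.

A \emph{gated unit} computes $\sigma(A)B$ for affine $A,B$. Gated units can copy values, since $\sigma(0)\cdot2B=B$. One layer of them yields $\mathsf m(u,v)=\tanh(u)v=2\sigma(2u)v-v$. We multiply by scaling down and up again, a familiar device \citep[see, e.g.,][]{lin}. For $|u|,|v|\le U$, $U\ge1$ and $0<\epsilon\le1/U$,
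\[
\big|\mathsf m\big(\mathsf m(\mathsf m(\epsilon,u),v),\epsilon^{-1}\big)-uv\big|\le3\epsilon^2U^6,\qquad
\big|\sigma\big(\mathsf m(\mathsf m(\epsilon,u),\epsilon^{-2})\big)u-\max(u,0)\big|\le2\epsilon .
\]
The first bound follows by applying $|\tanh z-z|\le|z|^3$ and $|\tanh z|\le|z|$ three times. For the second, $\tanh z\ge z/2$ on $[0,1]$ shows that the argument of $\sigma$ has the sign of $u$ and modulus at least $|u|/(4\epsilon)$. The error is thus at most $|u|e^{-|u|/(4\epsilon)}\le2\epsilon$.

Replacing each circuit unit by its gadget gives $3L$ layers of gated units with extra inputs $\epsilon,\epsilon^{-1},\epsilon^{-2}$. On inputs bounded by $U\ge2$, all exact intermediate values and local Lipschitz constants are polynomially bounded in $U$. By induction over the layers there is $J$, depending only on the circuit, such that the output error is at most $\epsilon U^J$ whenever $\epsilon\le U^{-J}$. At time $t$ we take $U=M^t$ and $\epsilon=M^{-(J+1)t}$, so that the error is at most $M^{-t}$.

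We now put all these units into one recurrent layer, in which each unit reads only $x_t$ and the values of units at time $t-1$. We add a shift register for recent inputs, and clocks that hold $q^t-1$ for $q\in\{\Gamma,M^{-(J+1)},M^{J+1},M^{2(J+1)}\}$. These have affine updates and start at zero. The other units form $D$ stages.
\begin{itemize}
\item At time $t$, stage $1$ computes the required $y_s$, the three powers of $\epsilon$ and the constant $1$. It also reads the old state from stage $D$.
\item Stages $2,\dots,D$ are the $3L$ layers above, each reading the preceding stage. Their biases are taken from the constant, which is copied along. The outputs $(H,b,\rho-2,r-1,\theta)$ and the forecast are linear functions of stage $D$.
\end{itemize}
The evaluation begun at time $t$ reaches stage $D$ at time $t+D-1$. This is exactly when $\hat x_{t+D}$ is due, and the new state is read at time $t+D$. Before time $D$, stage $D$ is zero. This encodes the initial state and gives $\hat x_1=\dots=\hat x_D=0$. By Step~2 and induction on $t$, the layer performs a perturbed run on every input.

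It remains to write each gated unit as the difference $\zeta_t-\zeta_t'=\sigma(A)B$ of two cells that start at zero. In the LSTM, set all forget and output gates to $\frac12$ and use
\[
\zeta_t=\tfrac12\zeta_{t-1}+\sigma(A)B,\qquad\zeta'_t=\tfrac12\zeta'_{t-1}+\tfrac12(\zeta_{t-1}-\zeta'_{t-1})=\tfrac12\zeta_{t-1}.
\]
In the GRU, set all reset gates to $\frac12$ and use
\[
\zeta_t=(1-\sigma(A))\zeta_{t-1}+\sigma(A)(\zeta_{t-1}+B),\qquad\zeta'_t=\tfrac12\zeta'_{t-1}+\tfrac12(2\zeta_{t-1}-\zeta'_{t-1})=\zeta_{t-1}.
\]

\paragraph{Step 4: The clipped sequence is autoregressive.}
Fix $x$, $a$ and a time $T$. Let $W_t=1+\max_{s\le t}2^{s-t}|w_s|$ and $V=W_T^{1+\alpha}$. We must show $|e_T|\le CV^{1+\alpha}$. For $1\le s\le T$ we have $W_s\le2^{T-s}W_T$ and
\[
|x_s|\le\sum_{j=0}^{s-1}R^j|w_{s-j}|\le(2R)^sW_s .
\]
This settles $T\le D$, where $\hat x_T=0$. Let $T>D$.

If $|x_s|>\Gamma^s/2\ge(2R)^{s(1+1/\alpha)}$, then $(2R)^s\le W_s^\alpha$, and so $|x_s|\le W_s^{1+\alpha}$. With \eqref{eq:clip}, we get in all cases $|x_s-y_s|\le W_s^{1+\alpha}\le4^{T-s}V$. Therefore
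\begin{equation}\label{eq:yrec}
\Big|y_s-\sum_{i=1}^da_iy_{s-i}\Big|\le c\,4^{T-s}V\qquad(s\le T).
\end{equation}
Iterating this recurrence $D$ times gives a vector $a'$ with $|a'|\le c$ such that
\begin{equation}\label{eq:dstep}
y_s=a'\cdot Y_s+w'_s,\qquad|w'_s|\le c\,4^{T-s}V\qquad(s\le T).
\end{equation}

The forecast $\hat x_T$ results from the updates at the times $t_k=T-(k+1)D$ for $k=0,\dots,n$, where $1\le t_n\le D$. Note that $k$ runs backwards in time. We index the quantities computed in update $k$, before perturbation, by $k$, and set $G_{n+1}=I$, $\bar H_{n+1}=0$ and $\Delta_{n+1}=r_{n+1}=1$. Let $p_k$ be the value $\rho'$ read by update $k$, and let $p_{-1}$ be the perturbed $\rho$ of update $0$. Put $V_k=4^{kD}V$ and $I_k=\{t_k-D+1,\dots,t_k\}$. Then
\begin{equation}\label{eq:geom}
\bar H_k=\sum_{i=k}^n\gamma^{i-k}\sum_{s\in I_i}Y_sY_s^\top,\qquad\sum_{i\ge k}\gamma^{i-k}V_i^2=2V_k^2 .
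\end{equation}

\paragraph{Step 5: Old ridge solutions lose accuracy at a fixed rate.}
Let $0\le k\le n$ and $v=\theta_k^*-a'$. By \eqref{eq:dstep}, the vector $G_kv=b_k-G_ka'$ equals $\sum_{i=k}^n\gamma^{i-k}\sum_{s\in I_i}w_s'Y_s$ up to a term of norm at most $cp_k$. That term collects $p_ka'$ and the perturbations of $H$ and $b$. Take the inner product with $v$. The Cauchy--Schwarz inequality, \eqref{eq:geom} and \eqref{eq:inv} give
\[
\|v\|_{G_k}^2\le cV_k\|v\|_{G_k}+cp_k|v|,\qquad|v|\le\sqrt{2/p_k}\,\|v\|_{G_k}.
\]
Hence
\begin{equation}\label{eq:ridge}
\|\theta_k^*-a'\|_{G_k}\le c\big(V_k+\sqrt{p_k}\big),\qquad|\theta_k^*|\le c\big(1+V_k/\sqrt{p_k}\big).
\end{equation}
These constants do not depend on $c_0$. We fix $c_0$ so large that $p_k\ge V_k^2$ implies $|\theta_k^*|^2\le c_0$.

Since $|\vartheta_k|\le|\theta_k^*|$, the bracket in the update of $\rho$ vanishes unless $p_k<V_k^2$. So $p_{k-1}\le4+\gamma p_k+KV_k^2$. With $p_n=2$ and \eqref{eq:geom}, this yields
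\begin{equation}\label{eq:p}
p_k\le cKV_k^2\qquad(-1\le k\le n).
\end{equation}

Next we bound new regressors by old ones through the recurrence, an idea also used by \citet{ghai}. Let $v\in\R^d$ be arbitrary and $0\le k\le n+1$. By \eqref{eq:yrec}, for $t_k<s\le T$ the scalar sequence $v\cdot Y_s$ obeys the recurrence with coefficients $a$ up to an error $c|v|V_k$. At the $D\ge d$ consecutive times in $I_k$ it is bounded by $\|v\|_{G_k}$. Running the recurrence for at most $(k+1)D$ steps gives
\begin{equation}\label{eq:prop}
|v\cdot Y_s|\le c^{k+1}\big(\|v\|_{G_k}+V|v|\big)\qquad(t_k<s\le T).
\end{equation}

This has two consequences. First, take $v=\nu_k(\theta_k^*-a')$, which has norm at most $c$ by \eqref{eq:convex}. With \eqref{eq:ridge} and \eqref{eq:p},
\begin{equation}\label{eq:old}
|\nu_k(\theta_k^*-a')\cdot Y_T|\le c^{k+1}\sqrt K\,V\qquad(0\le k\le n).
\end{equation}
Second, every $v$ satisfies
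\[
\|v\|_{G_0}^2\le(p_0+1)|v|^2+\sum_{t_k<s\le t_0}(v\cdot Y_s)^2+v^\top\bar H_kv\le c^{k+1}KV^2\|v\|_{G_k}^2 .
\]
Taking determinants,
\begin{equation}\label{eq:det}
\Delta_0/\Delta_k\le c^{k+1}(KV^2)^d\qquad(0\le k\le n+1).
\end{equation}

\paragraph{Step 6: Few updates fail.}
Let $u_j=r_j\Delta_j\ge1$. If $u_j\le2$ and $|\vartheta_j|^2\le c_0+1$, then $\nu_j\ge1-\eta$. Fix $0\le k\le n+1$. Among $j=0,\dots,k-1$, let $\beta_1$ count the updates with $u_j>2$, and let $\beta_2$ count those with $|\vartheta_j|^2>c_0+1$.

By \eqref{eq:inv}, we have $q_j:=\gamma^{-d}\Delta_j/\Delta_{j+1}\ge1$ and $u_j\le1+q_ju_{j+1}/K$. So $u_j\le2q_ju_{j+1}$ always, and $u_j\le2q_ju_{j+1}/K$ if $u_j>2$. Multiplying over $j<k$ gives
\[
1\le u_0\le(2\gamma^{-d})^kK^{-\beta_1}\Delta_0r_k .
\]
Also by \eqref{eq:inv}, $r_k\le\sum_{i=k}^{n+1}K^{k-i}/\Delta_i$. If $K$ is at least twice the constant in \eqref{eq:det}, it follows that
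\[
K^{\beta_1}\le c^{k+1}(KV^2)^d .
\]

Moreover, $p_{j-1}\ge\gamma p_j$ always, and $p_{j-1}\ge Kp_j$ if $|\vartheta_j|^2>c_0+1$. Thus $\gamma^kK^{\beta_2}\le p_{-1}\le cKV^2$ by \eqref{eq:p}. Altogether, $K^{\beta_1+\beta_2}\le c^{k+1}(KV^2)^{d+1}$. Since $\eta=K^{-\alpha/(2d+2)}$,
\begin{equation}\label{eq:weights}
\Pi_k:=\prod_{j<k}(1-\nu_j)\le\eta^{k-\beta_1-\beta_2}\le\eta^kc^{k+1}KV^\alpha .
\end{equation}

\paragraph{Step 7: Summation.}
Let $\xi_k$ be the perturbation of $\theta_k$. Unrolling \eqref{eq:convex} gives
\[
\theta_0-a'=\sum_{k=0}^n\Pi_k\nu_k(\theta_k^*-a')+\sum_{k=1}^n\Pi_k\xi_k-\Pi_{n+1}a' .
\]
By \eqref{eq:clip} and $M\ge\Gamma$, we have $|\xi_k\cdot Y_T|\le dM^{-t_k}\Gamma^{t_0}\le d\,\Gamma^{kD}$. By \eqref{eq:prop} with $k=n+1$, we have $|a'\cdot Y_T|\le c^{n+2}V$. Together with \eqref{eq:old} and \eqref{eq:weights},
\[
|(\theta_0-a')\cdot Y_T|\le K^{3/2}V^{1+\alpha}\sum_{k\ge0}\eta^kc^{k+1}.
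\]
Since $c$ does not depend on $K$, we can take $K$ so large that $\eta c\le\frac12$. Finally,
\[
|e_T|\le|x_T-y_T|+|w'_T|+|(\theta_0-a')\cdot Y_T|+1\le CV^{1+\alpha}=CW_T^{(1+\alpha)^2},
\]
where $C$ and the network depend only on $d,R,\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
1. A network that factors through a layer with bounded image, followed by Lipschitz layers, has bounded output \citep{toller}. Every $\cT_\lambda$ contains an unbounded sequence, so the spectrum is empty.

2 and 3. Necessity is Theorem~\ref{thm:finite}. For finite $\Lambda$, use \eqref{eq:ar} with $P^*=\prod_{\lambda\in\Lambda}Q_\lambda$. This forecaster is both ungated and windowed.

4. If $|\lambda|\le B$ on $\Lambda$, apply Theorem~\ref{thm:lstm} with $d=2$ and $R=2B+B^2$. For $x\in\cT_\lambda$, the coefficients of $Q_\lambda$ give an admissible $a$ with bounded $w$, so $x$ is forecast.

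Conversely, all gates lie in $(0,1)$. So the state $z_t$ of a linear LSTM or GRU satisfies $|z_t|\le L(1+|z_{t-1}|+|x_t|)$ for some $L\ge1$. Let $|\lambda|\ge2L$ and $x_t=\Re\lambda^t$. Then $|z_t|\le4L|\lambda|^t$, and hence $|\hat x_{t+1}|\le C|\lambda|^t$ with $C$ independent of $\lambda$. But $|x_{t+1}|\ge|\lambda|^{t+1}/2$ infinitely often. Thus the spectrum contains no $\lambda$ with $|\lambda|>\max(2L,2C)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:revin}}

\begin{proof}
Let $u_i(\lambda)=\sum_{0\le j<i}\lambda^j$ and $u=(u_0,\dots,u_{N-1})$. The window of $x_t=\lambda^t$ that starts at $t$ is $\lambda^t\bm1+\lambda^t(\lambda-1)u(\lambda)$. Since $F$ commutes with adding constants and with positive scaling,
\[
e_{t+N}=\lambda^t(\lambda-1)\big(u_N(\lambda)-F(u(\lambda))\big).
\]
So the sequence is forecast only if $\lambda$ is a zero of one of the finitely many functions
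\[
f_j=u_N-m(u)-s(u)\,F_j\big((u-m(u)\bm1)/s(u)\big),
\]
where $F_1,F_2,\dots$ are the analytic functions from the hypothesis.

As $u_0=0$ and $u_1=1$, we have $s(u(\lambda))>0$ for all real $\lambda$, so $f_j$ is analytic on $\R$. The argument of $F_j$ stays in a compact set. As $\lambda\to\infty$, both $m(u)$ and $s(u)$ are $O(\lambda^{N-2})$, while $u_N\sim\lambda^{N-1}$. Hence $f_j(\lambda)\to\infty$, and $f_j$ has finitely many zeros in $[1,\infty)$.
\end{proof}

\end{document}
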